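# A Cube-Root Law for Density Estimation of Data Streams under Smooth Transport Drift

Claude

*Autonomous unpublished manuscript*

Stream density estimators usually handle concept drift by forgetting old observations. This article shows that forgetting is wasteful when the drift moves probability mass, as it does under modal shifts. We consider independent observations on the $d$-dimensional torus whose densities all lie in a Hölder ball of order $s\ge2$. Each density is the image of the preceding one under an unknown map within $\Delta$ of the identity in $C^{\gamma+1}$, and the map may change at every step. If $\gamma>\max\{d,d(d+s)/(2s)\}$, the minimax $L_1$ error for the current density, given the last $W$ observations, has order
$$W^{-s/(2s+d)}+\Delta^{1/3}.$$
The exponent of the drift term depends on neither dimension nor smoothness. In contrast, an estimator that treats a window as an unordered sample cannot beat $\Delta^{s/(3s+d)}$. We also find the exact rate when $\gamma\le s$ and $\gamma<d$. Finally, the cube-root law fails for $\gamma<\max\{d,(d-2)(d+s-1)/(2s)\}$, so for fixed $s$ our smoothness requirement is asymptotically sharp as $d$ grows. The estimators use the model parameters and are not computationally efficient.

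Additional Key Words and Phrases: Concept drift, modal shift, minimax rate, metric entropy

## 1. INTRODUCTION

The distribution of a data stream often changes because its mass moves. A cluster of highway speeds slides downward as congestion builds, and a group of tracked objects travels across a map. An old observation then comes from the wrong density, but it still carries information about the shape of the current one.

Boedihardjo et al. [2014] singled out this kind of concept drift under the name *modal shift*. Their Kernel Density Estimator (KDE) assigns a bandwidth to each Local Region (LR) of the sample. They argue that its error is stable when modes move apart, because the statistics within each region do not change. Their analysis treats each timestamp as a separate batch. It leaves open the question that arises in a running stream: if mass moves between every two arrivals, how accurately can the current density be known?

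The usual answer is to apply a static estimator to a sliding window. If the density has smoothness $s$ and changes by $\Delta$ per arrival, a window of length $W$ gives an error of order
$$W^{-s/(2s+d)}+W\Delta. \tag{1}$$
The best window yields $\Delta^{s/(3s+d)}$. For univariate densities and $L_2$ loss, Mazzetto and Upfal [2023] proved that this rate is optimal when only the size of the drift is constrained.

We study *transport drift*. The densities live on the torus and remain in a Hölder ball of order $s\ge2$. Each step applies an unknown map $x\mapsto x+u_t(x)$ with $\|u_t\|_{C^{\gamma+1}}\le\Delta$. No relation between successive maps is assumed, and only one observation is drawn per step. Write $R(W,\Delta)$ for the minimax $L_1$ risk, and put
$$\gamma_0=\max\Big\{d,\frac{d(d+s)}{2s}\Big\}.$$
For small $\Delta$, and with constants independent of $W$ and $\Delta$, this article makes the following contributions:

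1. *The cube-root law:* If $\gamma>\gamma_0$, then
$$R(W,\Delta)\asymp W^{-s/(2s+d)}+\Delta^{1/3}. \tag{2}$$
The first term is the risk without drift. The second is the classical cost of tracking a single drifting number. When $s<d$, observations much older than $1/\Delta$ steps remain useful, although their densities may be at constant distance from the current one.

2. *The rate for rough transport:* If $0<\gamma\le s$ and $\gamma<d$, then Equation (2) holds with $\Delta^{s/(3s+d-\gamma)}$ in place of $\Delta^{1/3}$.

3. *The smoothness that the law requires:* Equation (2) fails if $\gamma<\max\{d,(d-2)(d+s-1)/(2s)\}$. For fixed $s$, the critical smoothness is therefore $d^2/(2s)+O(d)$. When $s<d$ and $s<\gamma\le\gamma_0$, we give upper and lower bounds whose exponents do not always coincide.

4. *The limits of forgetting:* Even if all maps are translations, an estimator that ignores the order of its window has risk at least $c\Delta^{s/(3s+d)}$. A linear estimator with arbitrary time weights has risk at least $c\Delta^{s/(2s+d+1)}$.

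The main difficulty is that a long composition of smooth maps can be chaotic, and the maps cannot in general be identified from the data. We do not try to recover the composition. Instead, we round its pieces at random and show that the resulting errors in the *density* add in squares.

The article is organized as follows. Section 2 fixes notation and standard tools, and Section 3 reviews related work. Section 4 shows that a transported stream has a short description. Section 5 turns this description into estimators. Section 6 proves the lower bounds and collects the rates. Section 7 concludes.

## 2. BACKGROUND

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The norm $\|\cdot\|_{C^\alpha}$ is the largest of the supremum norms of the derivatives of order at most $\lceil\alpha\rceil-1$ and the Hölder seminorms, with exponent $\alpha-\lceil\alpha\rceil+1$, of the highest of these derivatives. Fix $d\ge1$, $s\ge2$, $L\ge2$ and $\gamma>0$, and put
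$$\mathcal F=\Big\{f\ge0:\ \int_{\mathbb T^d}f=1,\ \|f\|_{C^s}\le L\Big\},\qquad p=\frac d\gamma .$$
Positive constants $c,C$ may depend on $d,s,L,\gamma$ and on the exponent $q$ in Section 5.3. Throughout, $\Delta$ is below a sufficiently small constant. The *log-size* of a finite set is the logarithm of its cardinality.

For an orientation-preserving $C^1$ diffeomorphism $\Phi$, let $\Phi^*g=(g\circ\Phi)\det D\Phi$, and let $\Phi_\#$ be the inverse operation. If $X$ has density $f$, then $\Phi(X)$ has density $\Phi_\#f$. Both operations are linear isometries of $L_1$. The map $\mathrm{id}+U$ is such a diffeomorphism whenever $DU$ has operator norm at most $1/2$ everywhere.

Besides the inequalities of Hoeffding, Bernstein and Khintchine, we use the following results.

**Entropy** [Kolmogorov and Tikhomirov 1959]. A subset of the ball of radius $r$ in $C^\alpha$ contains an $\eta$-net for the supremum norm of log-size at most $C(r/\eta)^{d/\alpha}$. If $\alpha>1$, it contains one for the $C^1$ norm of log-size at most $C(r/\eta)^{d/(\alpha-1)}$.

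**Jackson's inequality.** For $U\in C^{\gamma+1}$ and $m\ge1$, some trigonometric polynomial $U'$ of degree at most $m$ satisfies $\|U-U'\|_{C^1}\le Cm^{-\gamma}\|U\|_{C^{\gamma+1}}$.

**Assouad's lemma** [Tsybakov 2009]. Consider models indexed by $\omega\in\{\pm1\}^N$ and $N$ disjoint cells, such that the target on cell $k$ depends only on $\omega_k$. Suppose that flipping one sign changes the target by at least $A/N$ in $L_1$, and changes the data law by at most $1/2$ in Kullback–Leibler (KL) divergence. Then the minimax $L_1$ risk is at least $cA$.

**Fano's inequality** [Chen et al. 2016]. Suppose a prior gives mass at most $\beta<1$ to every $L_1$ ball of radius $r$. If $\mathcal I$ is the mutual information between parameter and data, any estimator is within $r$ of the target with probability at most $(\mathcal I+\log2)/\log(1/\beta)$.

**Convex concentration** [Talagrand 1995]. A convex $\Lambda$-Lipschitz function $F$ of independent uniform signs satisfies $\mathbb P(|F-\mathbb EF|\ge x)\le C\exp(-cx^2/\Lambda^2)$.

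## 3. RELATED WORK

Earlier work falls into two groups: offline analysis of deformed distributions and online estimation under drift.

### 3.1. Deformed Distributions in Offline Analysis

Panaretos and Zemel [2016] register point processes that are random warps of a common intensity. Lavenant et al. [2024] recover the law of a diffusion from samples of its time marginals. A recent preprint studies near-identity transport from unlabelled particle snapshots [arXiv:2612.34155]. In our model the cumulative deformation is unbounded, the dynamics may change at every step, and the target is the density at the end of the record.

### 3.2. Drifting Distributions in Online Analysis

Aggarwal [2003] diagnoses the movement of mass by comparing forward and reverse KDEs. Hall et al. [2006] track densities and modes by smoothing in space and time. The cube-root cost of drift for classes of finite VC dimension appears in Barve and Long [1997]. Hall and Willett [2015] exploit nonexpansive dynamical models in online convex optimization. The closest minimax result is that of Mazzetto and Upfal [2023]. Equation (2) shows that the window tradeoff behind their result is not optimal when the drift is a smooth transport.

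Several proof devices below have established sources. Selection in $L_1$ follows Yatracos [1985]. Bounding entropy by random approximation is Maurey's method [Pisier 1981]. Our rounding uses the randomized multilevel correction of Rhee and Glynn [2015], with the variance and cost balance of Giles [2008]. To our knowledge, their application to compositions of transport maps, and the resulting rates, are new.

## 4. TRANSPORT DRIFT PROPERTIES

This section defines the model and counts the essentially different ways in which a density can evolve. The present time is $0$.

*Definition 4.1 (Transported Stream).* A sequence $(f_t)_{t\le0}$, indexed by integers, is a *stream* if every $f_t$ belongs to $\mathcal F$ and, for every $t<0$,
$$f_{t+1}=(\mathrm{id}+u_t)_\#f_t\quad\text{for some }u_t:\mathbb T^d\to\mathbb R^d\text{ with }\|u_t\|_{C^{\gamma+1}}\le\Delta .$$
We write $\Phi_{a,t}$ for the composition of the maps from time $a$ to time $t$.

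*Definition 4.2 (Minimax Risk).* Let $X_t\sim f_t$ independently. Then
$$R(W,\Delta)=\inf_{\hat f}\ \sup_{\text{streams}}\ \mathbb E\|\hat f-f_0\|_1,$$
where $\hat f$ is a possibly randomized function of $X_{-W},\dots,X_{-1}$.

Any estimate can be made a density by normalizing its positive part, which at most doubles the error.

**Modal shifts.** Suppose that the modes have supports separated by a fixed distance, and that each mode is translated by at most $\delta$ per step. Smooth cutoff functions join these translations into one map. The model therefore applies for every $\gamma$, with $\Delta$ proportional to $\delta$. It also lets modes rotate, widen and deform.

Taylor's formula applied to $f_t=(\mathrm{id}+u_t)^*f_{t+1}$ gives, uniformly on $\mathbb T^d$,
$$f_{t+1}-f_t=-\operatorname{div}(u_tf_{t+1})+O(\Delta^2). \tag{3}$$
In particular, $\|f_{t+1}-f_t\|_\infty\le C\Delta$.

### 4.1. Short Time Spans

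For about $1/\Delta$ steps, the composed maps remain smooth and can be approximated directly.

LEMMA 4.1 (DESCRIPTION OF A SHORT SPAN). *Let $\gamma\ne d$. There are constants $c_0\le1$ and $C_0$ with the following properties. Let $a<a+m\le0$ and $\tau=m\Delta\le c_0$.*

*(i) For $a\le t\le a+m$ we have $\Phi_{a,t}=\mathrm{id}+U_t$, where $U_a=0$ and successive $U_t$ differ by at most $C_0\Delta$ in $C^{\gamma+1}$. Every sequence with these properties has $\|DU_t\|\le1/4$ in operator norm.*

*(ii) For $\eta>0$ there is a list of sequences $(\Psi_t)_{a\le t\le a+m}$ of diffeomorphisms, of log-size at most $C(\tau/\eta)^{\max(1,p)}$, such that for every stream some member satisfies*
$$\max_t\|(\Psi_t)_\#f_a-f_t\|_\infty\le C\eta .$$
*Every member satisfies $\|(\Psi_t)_\#g\|_2\le(1+C\tau)\|g\|_2$ for all $g\in L_2$.*

PROOF. We have $U_{t+1}-U_t=u_t\circ(\mathrm{id}+U_t)$. By the chain rule, its $C^{\gamma+1}$ norm is at most $C_0\Delta$ as long as $\|U_t\|_{C^{\gamma+1}}\le1$. Induction gives (i) for small $c_0$.

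For (ii), we cover the sequences described in (i) to accuracy $C\eta$ in the norm $\max_t\|\cdot\|_{C^1}$. If $\tau\le\eta$, one sequence suffices. Otherwise, interpolate linearly in time, rescale time to $[0,1]$, and expand in the Faber–Schauder hat functions. Level $i\ge0$ has at most $2^i$ hats, which are bounded by one and have disjoint interiors of support. Each coefficient is a vector field of $C^{\gamma+1}$ norm at most $C\tau2^{-i}$.

Discard the levels above $I=\lceil\log_2(\tau/\eta)\rceil$, at a cost of $C\eta$. Round each coefficient of level $i$ to accuracy $\eta_i$ in $C^1$. The log-size is at most
$$C\sum_{i=0}^I2^{i(1-p)}(\tau/\eta_i)^p .$$
Take $\eta_i=\eta/(i+1)^2$ if $p>1$, and $\eta_i=\eta/(I-i+1)^2$ if $p<1$. In both cases $\sum_i\eta_i\le2\eta$, and the log-size is as stated. By doubling the radius, we may take the centers to be sequences as in (i). Adding the identity gives the list.

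Since $f_t$ is bounded and Lipschitz, the function
$$(\Psi_t)_\#f_a-f_t=(\Psi_t)_\#\big(\Phi_{a,t}^*f_t-\Psi_t^*f_t\big)$$
is bounded by $C\|\Phi_{a,t}-\Psi_t\|_{C^1}$. The last claim follows from $\|\Psi_\#g\|_2^2=\int g^2/\det D\Psi$. □

### 4.2. Long Time Spans

Over longer spans, the derivatives of $\Phi_{a,t}$ can grow exponentially. We therefore measure error by a quantity that transport preserves, the triangular discrimination
$$\mathsf D(g,f)=\int\frac{(g-f)^2}{g+f},$$
with $0/0=0$. For densities, $\mathsf D(\Phi_\#g,\Phi_\#f)=\mathsf D(g,f)$ and $\|g-f\|_1^2\le2\mathsf D(g,f)$. Lemma 4.2 shows that an unbiased error in a map increases $\mathsf D$ only by the square of its size. No positive lower bound on the densities is needed.

LEMMA 4.2 (EFFECT OF A RANDOM MAP ERROR). *Let $\Phi=\mathrm{id}+U$ be $C^1$ with $\|DU\|\le1/4$, and let $f$ and $f_+=\Phi_\#f$ belong to $\mathcal F$. Let $\xi$ be a random $C^1$ vector field taking finitely many values, with $\|\xi\|_{C^1}\le c$. Then every density $g$ satisfies*
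$$\mathbb E\,\mathsf D\big((\Phi+\xi)_\#g,f_+\big)\le\mathsf D(g,f)+C\|\mathbb E\xi\|_{C^1}\sqrt{\mathsf D(g,f)}+C\,\mathbb E\|\xi\|_{C^1}^2 .$$

PROOF. Write $(\Phi+\xi)^*f_+=f+r$. By invariance, the left side equals $\mathbb E\,\mathsf D(g,f+r)$. Put $v=\|\xi\|_{C^1}$. Taylor's formula gives $r=\mathcal A\xi+O(v^2)$, where
$$\mathcal A\xi=\det D\Phi\,\big[(\nabla f_+\circ\Phi)\cdot\xi+(f_+\circ\Phi)\operatorname{tr}\big((D\Phi)^{-1}D\xi\big)\big]$$
is linear in $\xi$. A nonnegative function with Lipschitz gradient satisfies $|\nabla f_+|^2\le Cf_+$, as one sees by taking a step along $-\nabla f_+$. Also, $f_+\le L$ and $f_+\circ\Phi\le Cf$. Hence $|\mathcal A\xi|\le Cv\sqrt f$.

Let $\Gamma(y,z)=(y-z)^2/(y+z)$ for $y,z\ge0$. Its derivative in $z$ is
$$\Gamma'(y,z)=\frac{(z-y)(z+3y)}{(y+z)^2},$$
which we set to zero at the origin. Thus $|\Gamma'|\le3$ and $|\Gamma'|\sqrt z\le3\sqrt\Gamma$. For $z+r\ge0$, the remainder $\Gamma(y,z+r)-\Gamma(y,z)-r\Gamma'(y,z)$ is at most $6|r|$. When $z>0$, it equals
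$$\frac{4y^2r^2}{(y+z)^2(y+z+r)}\le\frac{4r^2}{z}.$$

Apply this with $y=g$ and $z=f$. Where $f\le v^2$ we have $|r|\le Cv^2$, and elsewhere $r^2/f\le Cv^2$. Therefore, pointwise,
$$\Gamma(g,f+r)\le\Gamma(g,f)+\Gamma'(g,f)\,\mathcal A\xi+Cv^2 .$$
The expectation of the middle term is at most $C\|\mathbb E\xi\|_{C^1}\sqrt{\Gamma(g,f)}$. Integration and the Cauchy–Schwarz inequality finish the proof. □

The next lemma is the basis of the cube-root law. Put
$$\bar p=\max\{1+p/2,\ p\},\qquad H(\tau,\eta)=\eta^{-p}\max\{\tau^p,\tau^{\bar p}\}.$$

LEMMA 4.3 (DESCRIPTION OF A LONG SPAN). *Let $\gamma\ne d$, $0<\eta\le c$, $a\le a'<0$ and $\tau=|a|\Delta$. There is a list of sequences $(\Psi_t)_{a'\le t\le0}$ of diffeomorphisms, of log-size at most*
$$C\Big[1+H(\tau,\eta)\log^{1+p/2}(2+\tau)+\frac{|a'|\Delta}{\eta}\Big], \tag{4}$$
*such that for every stream some member satisfies*
$$\max_t\|(\Psi_t)_\#g-f_t\|_1\le\|g-f_a\|_1+C\eta\qquad\text{for all }g\in L_1 .$$

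PROOF. Since transport is an isometry of $L_1$, it suffices to treat $g=f_a$. Put $\tau_*=\min(\tau,c_0)$. Choose cut points $a=t_0<\dots<t_B=0$ that include $a'$, with $(t_l-t_{l-1})\Delta\le\tau_*$ and $B\le C(1+\tau)$.

*Rounding one segment.* Let $J\ge1$ be the least integer with $4^J\ge B$, and let $\delta=\eta2^{-J}J^{-1/2}$. The map across a segment is $\mathrm{id}+U$, with $U$ in the $C^{\gamma+1}$ ball of radius $C_0\tau_*$. For $0\le j\le J$, let $U^{(j)}$ be a point nearest to $U$ in a fixed $\delta2^{-j}$-net of this ball for the $C^1$ norm. Define
$$U'=U^{(0)}+4^j\big(U^{(j)}-U^{(j-1)}\big)\quad\text{with probability }4^{-j},\qquad1\le j\le J .$$
With the remaining probability, set $j=0$ and $U'=U^{(0)}$.

Then $\mathbb EU'=U^{(J)}$. At level $j$, the error $\xi=U'-U$ satisfies $\|\xi\|_{C^1}\le4\cdot2^j\delta\le4\eta$. Consequently,
$$\|\mathbb E\xi\|_{C^1}\le\delta2^{-J}\le\frac\eta B,\qquad\mathbb E\|\xi\|_{C^1}^2\le17J\delta^2\le\frac{17\eta^2}B. \tag{5}$$

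Encode $U'$ by writing $j$ in unary, followed by the indices of at most three net points. This is a prefix code. Its expected length is at most
$$C+C(\tau_*/\delta)^p\sum_{j=0}^J2^{j(p-2)}\le C+CJ^{1+p/2}(\tau_*/\eta)^pB^{\bar p-1}. \tag{6}$$

*Composing the segments.* Round the segments independently, and let $\Psi_{t_l}$ be the composition of the first $l$ rounded maps. Put $D_l=\mathsf D((\Psi_{t_l})_\#f_a,f_{t_l})$, so that $D_0=0$. By Lemma 4.2 and Equation (5), the conditional expectation of $D_l$ given the earlier roundings is at most
$$D_{l-1}+\frac{C\eta}B\sqrt{D_{l-1}}+\frac{C\eta^2}B\le\Big(1+\frac1B\Big)D_{l-1}+\frac{C_1\eta^2}B .$$
Hence $(1+1/B)^{-l}(D_l+C_1\eta^2)$ is a nonnegative supermartingale. By its maximal inequality, $\max_lD_l\le3eC_1\eta^2$ with probability at least $2/3$.

By Markov's inequality, the total code length is at most $3B$ times the bound in Equation (6), also with probability at least $2/3$. Some outcome has both properties. We list all codes of at most that length whose maps are diffeomorphisms. This list does not depend on the stream, and the first two terms of Equation (4) bound its log-size.

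*Times between cut points.* On each segment after $a'$, compose the map at its left endpoint with every sequence from Lemma 4.1(ii). By isometry, the right choice adds at most $C\eta$ to the error within that segment. The maps at the cut points are unchanged. The log-size increases by at most $C|a'|\Delta/\eta$ if $p<1$, and by at most $CB(\tau_*/\eta)^p\le CH(\tau,\eta)$ if $p>1$. □

## 5. ESTIMATION BY TRANSPORTED CANDIDATES

Divide the past into blocks
$$I_i=\{t:-2^{i+1}\le t<-2^i\},\qquad\tau_i=2^i\Delta .$$
The estimator learns the shape of the density on an old, long block. It then carries that shape through shorter blocks toward the present.

A *stage* on $I_i$ receives a time $a\le-2^{i+1}$ and an estimate $g$ of $f_a$. It performs three steps:

1. Form the candidate sequences $((\Psi_t)_\#g)_{t\in I_i}$, using a list from Section 4.
2. Select a candidate $(\hat g_t)$, using the observations in $I_i$.
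3. Draw a new time $a$ uniformly from $I_i$, and pass on $(a,\hat g_a)$.

The first stage takes $a=-2^{i+1}$ and lets $g$ range over an $\varepsilon$-net of $\mathcal F$ for the supremum norm, where $\varepsilon$ is the target accuracy. This adds $C\varepsilon^{-d/s}$ to the log-size. Different stages use different blocks, so the data of each stage are independent of its input.

### 5.1. Candidate Selection

For a block $I$ of $m$ times and $r\in\{1,2\}$, write $|g|_r=(m^{-1}\sum_{t\in I}\|g_t\|_r^r)^{1/r}$.

LEMMA 5.1 (SELECTION ERROR). *Given $N$ candidate sequences, put $z=\sqrt{(1+\log N)/m}$.*

*(i) There is a selection rule with $\mathbb E|\hat g-f|_1\le3\min_g|g-f|_1+Cz$.*

*(ii) If all candidates take values in $[0,L]$, there is a rule with $\mathbb E|\hat g-f|_2\le\min_g|g-f|_2+Cz$.*

PROOF. Put $Z(\phi)=m^{-1}\sum_t(\phi_t(X_t)-\int\phi_tf_t)$, and let $g^*$ be a best candidate.

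For (i), let $\phi$ range over the sequences $(\operatorname{sign}(g_t-g'_t))_t$ formed from pairs of candidates. Select $\hat g$ to minimize
$$S(g)=\max_\phi\Big|m^{-1}\sum_t\Big(\int\phi_tg_t-\phi_t(X_t)\Big)\Big| .$$
Then $|\hat g-g^*|_1\le2S(g^*)\le2|g^*-f|_1+2\max_\phi|Z(\phi)|$. Hoeffding's inequality gives $\mathbb E\max_\phi|Z(\phi)|\le Cz$.

For (ii), minimize $\sum_t(\|g_t\|_2^2-2g_t(X_t))$. With $\hat e=|\hat g-f|_2$ and $e_*=|g^*-f|_2$, this gives $\hat e^2\le e_*^2+2Z(\hat g-g^*)$. Let $y=\sqrt{2L(\log N+x)/m}$. By Bernstein's inequality, with probability at least $1-e^{-x}$ every candidate satisfies
$$Z(g-g^*)\le y|g-g^*|_2+y^2/2 .$$
On that event, $\hat e^2\le e_*^2+2y(\hat e+e_*)+y^2$, so $\hat e\le e_*+3y$. Integrate over $x$. □

### 5.2. Rough Transport

For rough maps, the useful past is a short span. The leading constant one in Lemma 5.1(ii) allows a stage on every block.

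THEOREM 5.1 (RISK UNDER ROUGH TRANSPORT). *If $\gamma\le s$ and $\gamma<d$, then*
$$R(W,\Delta)\le C\big(W^{-s/(2s+d)}+\Delta^{s/(3s+d-\gamma)}\big).$$

PROOF. Let $\varepsilon$ be the larger of the two terms. We may assume that $\varepsilon$ is small. Increasing $\Delta$ enlarges the model, so we may also assume $\Delta=\varepsilon^{3+(d-\gamma)/s}$. Let $k$ be the largest integer with
$$2^{k+1}\le c_0\varepsilon^{-2-d/s}. \tag{7}$$
Then $2^{k+1}\le W$ and $2^{k+1}\Delta\le c_0\varepsilon^{1-\gamma/s}\le c_0$.

Run stages on $I_k,I_{k-1},\dots$, ending with the first index for which $\tau_i\le\varepsilon$. Stage $i$ uses Lemma 4.1(ii) with accuracy
$$\eta_i=\varepsilon\,2^{-(k-i)(p-1)/(p+2)} .$$
It truncates the candidates to $[0,L]$, which cannot increase their errors, and selects by Lemma 5.1(ii). Direct substitution gives
$$(\tau_i/\eta_i)^p\asymp\varepsilon^{-d/s}2^{-3(k-i)p/(p+2)}\asymp2^i\eta_i^2 .$$
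This quantity is bounded below, because $\tau_i\ge\varepsilon/2\ge\eta_i/2$. The selection term is therefore at most $C\eta_i$ at every stage, including the first.

Let $e_i$ be the expected $L_2$ error of the estimate passed on by stage $i$. By Jensen's inequality and the two lemmas,
$$e_k\le C\varepsilon,\qquad e_i\le(1+C\tau_i)e_{i+1}+C\eta_i .$$
We have $\sum_i\tau_i\le c_0$, and $\sum_i\eta_i\le C\varepsilon$ because $p>1$. Thus the last estimate has expected error at most $C\varepsilon$. By Equation (3), its target is within $C\varepsilon$ of $f_0$. □

### 5.3. Smooth Transport

For smoother maps, the estimator uses a long span and a bounded number of stages. A linear correction then brings the estimate up to the present without a logarithmic loss. Define
$$q_0=1+\frac{(d-\gamma)_+}s,\qquad q_+=\frac{d(2s+d)}{s(2\gamma+d)},\qquad q_-=\frac{(d-1)(2s+d-2)}{s(2\gamma+d)}. \tag{8}$$

THEOREM 5.2 (RISK UNDER SMOOTH TRANSPORT). *Suppose that either*

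*(a) $\gamma>\gamma_0$ and $q=1$, or*

*(b) $s<d$, $s<\gamma\le\gamma_0$ and $q>\max(q_0,q_+)$.*

*Then $R(W,\Delta)\le C\big(W^{-s/(2s+d)}+\Delta^{1/(2+q)}\big)$.*

PROOF. In case (b) we have $\max(q_0,q_+)<d/s$, so it suffices to treat $q<d/s$. If $\gamma=d$, decrease $\gamma$ slightly. This preserves (b) and changes $\Delta$ by at most a constant factor. Thus we may assume $p\ne1$. As before, we may assume that $\varepsilon$ is small, $W\ge\varepsilon^{-2-d/s}$ and $\Delta=\varepsilon^{2+q}\le\varepsilon^3$. We must attain risk $C\varepsilon$.

*Step 1: Choice of blocks.* Define $k$ by Equation (7). Put $\vartheta=1/(d+2)$. Let $\rho=\frac12\min(\vartheta,d/s)$ if $p<1$, and let $\rho=q-1$ if $p>1$. In both cases $0<\rho<d/s$. Choose $j<k$ with $2^j\asymp\varepsilon^{-2-\rho}$. We claim that, for some constant $\kappa>0$,
$$H(\tau_i,\varepsilon)\le C\varepsilon^{2\kappa}\cdot2^i\varepsilon^2\qquad(j\le i\le k). \tag{9}$$

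Since $2^i\varepsilon^2=\tau_i\varepsilon^{-q}$, consider the ratio $Q(\tau)=H(\tau,\varepsilon)\varepsilon^q/\tau$. For $1\le\tau\le\tau_k\asymp\varepsilon^{q-d/s}$,
$$Q(\tau)\le C\varepsilon^{\bar pq-p-(\bar p-1)d/s}.$$
When $p\le2$, the exponent is positive exactly if $q>q_+$. When $p\ge2$, it is positive exactly if $q>q_0$. Our hypotheses ensure this, since $\gamma>\gamma_0$ implies $q_+<1$.

Next let $\tau_j\le\tau\le1$. If $p>1$, then $Q$ is increasing and $\tau_k\ge1$, so the preceding bound applies. If $p<1$, then
$$Q(\tau)=\varepsilon^{q-p}\tau^{p-1}\le C\varepsilon^{p(q-1)+\rho(1-p)},$$
and this exponent is positive. Equation (9) follows.

*Step 2: The stages.* Choose a decreasing sequence of indices that starts at $k$ and ends with $j+1,j$, with gaps at most $\kappa\log_2(1/\varepsilon)$. A bounded number of indices suffices. On each chosen block $I_i$, run a stage using Lemma 4.3, with $\eta=\varepsilon$ and $a'=-2^{i+1}$, and select by Lemma 5.1(i).

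The input time satisfies $|a|\le2^{i'+1}$, where $i'$ is the preceding index, or $i'=k$ at the first stage. Since $2^{i'}\le\varepsilon^{-\kappa}2^i$, Equations (4) and (9) bound the log-size by
$$C\big[1+\varepsilon^\kappa\log^{1+p/2}(1/\varepsilon)\,2^i\varepsilon^2+2^i\Delta/\varepsilon\big]\le C2^i\varepsilon^2 .$$
The additional term $C\varepsilon^{-d/s}$ of the first stage obeys the same bound. Each stage thus multiplies the expected $L_1$ error by at most three and adds $C\varepsilon$. Since the number of stages is bounded, every stage has
$$\mathbb E|\hat g-f|_1\le C\varepsilon. \tag{10}$$

If $p>1$, then $\tau_j\asymp\varepsilon$. The output of the last stage then proves the theorem, by Equation (3). Assume from now on that $p<1$.

*Step 3: The directions of drift.* Let $h$ be a point of an $\varepsilon$-net of $\mathcal F$ nearest in $L_1$ to the output of the stage on $I_{j+1}$. It is independent of the observations at times $t\ge-2^{j+1}$. By Equations (3) and (10),
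$$\mathbb E\max_{t\ge-2^{j+1}}\|h-f_t\|_1\le C\varepsilon^{1-\rho}.$$
Mollification at scale $\delta$ gives $\|r\|_{C^1}\le C(\delta\|r\|_{C^2}+\delta^{-d-1}\|r\|_1)$. Hence $\|r\|_{C^1}\le C\|r\|_1^\vartheta$ whenever $r$ is a difference of two members of $\mathcal F$. Therefore
$$\zeta=\Delta+\max_{t\ge-2^{j+1}}\|h-f_t\|_{C^1}\quad\text{satisfies}\quad\mathbb E\zeta\le C\varepsilon^{(1-\rho)\vartheta}.$$

Let $\bar f_i$ be the average of $f_t$ over $I_i$. Sum Equation (3) from a time in $I_{i+1}$ to a time in $I_i$, and average over both times. For $i<j$, this yields
$$\bar f_i-\bar f_{i+1}=\operatorname{div}(V_ih)+O(\tau_i\zeta),\qquad\|V_i\|_{C^{\gamma+1}}\le4\tau_i, \tag{11}$$
for some vector field $V_i$.

*Step 4: The linear correction.* Choose $i_*<j$ with $2^{i_*}\asymp\varepsilon^{-2}$, and fix $\beta\in(d,\gamma)$. For $i=i_*+l<j$ with $l\ge0$, put $m_i=\lceil2^{l/\beta}\rceil$. Consider the space of functions $\operatorname{div}(Vh)$, where $V$ is a trigonometric vector field of degree at most $m_i$. Its dimension is at most $Cm_i^d$. Let $(\psi_\nu)$ be an orthonormal basis of it in $L_2$, and define
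$$\hat D_i=\sum_\nu\Big(2^{-i}\sum_{t\in I_i}\psi_\nu(X_t)-2^{-i-1}\sum_{t\in I_{i+1}}\psi_\nu(X_t)\Big)\psi_\nu .$$

Given $h$, the mean of $\hat D_i$ is the orthogonal projection of $\bar f_i-\bar f_{i+1}$ onto this space. Each coefficient has variance at most $2L2^{-i}$. Equation (11), Jackson's inequality and $\tau_i\le C2^l\varepsilon$ give
$$\mathbb E\|\hat D_i-(\bar f_i-\bar f_{i+1})\|_2\le C\varepsilon\big(2^{l(1-\gamma/\beta)}+2^{l(d/\beta-1)/2}\big)+C\tau_i\,\mathbb E\zeta .$$
Both powers of two decay geometrically in $l$. The last terms sum to at most $C\varepsilon^{(1-\rho)(1+\vartheta)}\le C\varepsilon$.

Using the sequence selected on $I_j$, output
$$\hat f=2^{-j}\sum_{t\in I_j}\hat g_t+\sum_{i=i_*}^{j-1}\hat D_i .$$
By Equation (10) and telescoping, $\mathbb E\|\hat f-\bar f_{i_*}\|_1\le C\varepsilon$. Finally, $\|\bar f_{i_*}-f_0\|_1\le C\tau_{i_*}\le C\varepsilon$. □

## 6. LOWER BOUNDS AND COMPARISON

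Section 6.1 matches Theorems 5.1 and 5.2(a). Section 6.2 shows why the smoothness requirement grows quadratically with the dimension. Section 6.3 evaluates estimators based on forgetting, and Section 6.4 collects the results.

### 6.1. Emerging Local Features

Fix a nonzero $\psi\in C_c^\infty((0,1/2)^d)$. For an integer $\mu\ge1$ and signs $\omega_k$ indexed by $k\in\{0,\dots,\mu-1\}^d$, put
$$\phi_\omega(x)=\sum_k\omega_k(\partial_1\psi)(\mu x-k).$$
If $|A|\le c\mu^{-s}$, then $1+A\phi_\omega$ belongs to $\mathcal F$ and takes values in $[1/2,2]$.

THEOREM 6.1 (BASIC LOWER BOUND). *For every $\gamma>0$ and $W\ge1$,*
$$R(W,\Delta)\ge c\big(W^{-s/(2s+d)}+\Delta^{1/(2+q_0)}\big).$$

PROOF. First take the constant streams $f_t=1+A\phi_\omega$. Flipping a sign costs at most $CWA^2\mu^{-d}$ in KL divergence. Assouad's lemma, with $\mu=\lceil W^{1/(2s+d)}\rceil$ and $A=c\mu^{-s}$, gives the first term.

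Next take $f_t=1+A_t\phi_\omega$, where $A_t=A(1+t/m)_+$. Let $e_1$ be the first coordinate vector. The map
$$T_t(x)=x+A_t\mu^{-1}\sum_k\omega_k\psi(\mu x-k)\,e_1$$
has Jacobian $f_t$, so it transports $f_t$ to the uniform density. Thus $T_{t+1}^{-1}\circ T_t$ transports $f_t$ to $f_{t+1}$.

After rescaling a cell, this map is $S_{b'}^{-1}\circ S_b$, where $S_b(y)=y+b\psi(y)e_1$ and $|b-b'|\le A/m$. Its difference from the identity is smooth in $(b,b',y)$, is compactly supported in $y$, and vanishes when $b=b'$. It follows that $\|u_t\|_{C^{\gamma+1}}\le C\mu^\gamma A/m$. The sequence is therefore a stream for $m=\lceil C\mu^\gamma A/\Delta\rceil$.

Flipping a sign now costs at most
$$CmA^2\mu^{-d}\le C\big(A^3\mu^{\gamma-d}/\Delta+A^2\big).$$
If $\gamma\ge d$, take $\mu=1$ and $A=c\Delta^{1/3}$. Otherwise, take $\mu=\lceil\Delta^{-1/(3s+d-\gamma)}\rceil$ and $A=c\mu^{-s}$. Assouad's lemma gives the second term. □

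### 6.2. Stirring

Smooth maps create fine detail slowly. They can, however, write a faint pattern at low frequencies, shear it to unused frequencies, and repeat. The following theorem accumulates many such patterns.

THEOREM 6.2 (LOWER BOUND BY STIRRING). *If $s<d$ and $\gamma>s$, then for every $W\ge1$,*
$$R(W,\Delta)\ge c\,\Delta^{1/(2+q_-)}/\log(1/\Delta).$$

PROOF. Here $d\ge3$. Write a point as $(x,y,z)\in\mathbb T\times\mathbb T^{d-2}\times\mathbb T$. Our densities have the form
$$f_t=g\big(z-\theta_t(x,y)\big),\qquad g(z)=1+c_1\sin2\pi z .$$
Choose $c_1\le1/2$ so small that $\|\theta_t\|_{C^s}\le1$ implies $f_t\in\mathcal F$. Put
$$\nu=\frac{2s+d-2}{2\gamma+d}<1,\quad\lambda=\Delta^{-1/(s(2+q_-))},\quad\mu=\lceil\lambda^\nu\rceil,\quad K=\lceil\lambda^{1-\nu}\rceil,$$
$$T=K^{d-2},\qquad N=T\mu^{d-1},\qquad\varepsilon=\lambda^{-s}/\log(1/\Delta).$$

*The streams.* Fix a nonzero $\chi\in C_c^\infty((0,1/2)^{d-2})$ with $0\le\chi\le1$. Fix also a smooth periodic function $\ell$ with $\ell(v)=v$ on $[0,1/2]$. We use two volume-preserving moves:

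- A *write* $z\mapsto z+b(x,y)$ adds $b$ to $\theta$.
- A *shear* $x\mapsto x\mp\ell(y_i)$ replaces $\theta(x,y)$ by $\theta(x\pm\ell(y_i),y)$.

Each move splits into $\lceil C/\Delta\rceil$ equal admissible steps, provided that $\|b\|_{C^{\gamma+1}}\le1$.

Order $\{0,\dots,K-1\}^{d-2}$ as $k_1,\dots,k_T$, with consecutive terms differing by a signed coordinate vector. Start from $\theta=0$, held constant in the earlier past. In phase $j$, write
$$b_j(x,y)=\frac\varepsilon{\sqrt N}\,\chi(y)\sum_{n,n'}\omega_{j,n,n'}\cos2\pi(nx+n'\cdot y),$$
where $\mu\le n<2\mu$, $n'\in\{0,\dots,\mu-1\}^{d-2}$, and the $N$ signs are independent and uniform. If $j<T$, follow the write by the shear in direction $k_{j+1}-k_j$. Let the last phase end at time $0$. Then
$$\theta_0=\frac\varepsilon{\sqrt N}\,\chi(y)\sum_{j,n,n'}\omega_{j,n,n'}\cos2\pi\big(nx+(n'+n(k_T-k_j))\cdot y\big). \tag{12}$$
Every coordinate of $n'$ lies in $[0,n)$. Hence the $N$ frequency vectors are distinct. They have positive first coordinate, so the cosines in Equation (12) are orthogonal.

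*Admissibility.* At every time, $\theta_t$ is a signed sum of at most $N$ terms, each equal to $\chi$ times a cosine. The amplitudes are at most $\varepsilon/\sqrt N$, and the frequencies are at most $CK\mu\le C\lambda$. Each $b_j$ is a similar sum of $N/T$ terms with frequencies at most $C\mu$.

Apply Hoeffding's inequality to the derivatives of order at most $\lceil\gamma+1\rceil$, at all times and all points of a fine grid. The number of active times and the deterministic bounds on the next derivatives are polynomial in $1/\Delta$, so a grid of polynomial size suffices. Interpolating between integer orders, we obtain an event $G$ of probability at least $1/2$ on which
$$\max_t\|\theta_t\|_{C^s}\le C\varepsilon\lambda^s\sqrt{\log(1/\Delta)},\qquad\max_j\|b_j\|_{C^{\gamma+1}}\le C\varepsilon T^{-1/2}\mu^{\gamma+1}\sqrt{\log(1/\Delta)} .$$
The choice of $\nu$ gives $T^{-1/2}\mu^{\gamma+1}\asymp\lambda^s$. Both bounds are therefore below $1/4$ for small $\Delta$. On $G$ we have a stream, and we take as prior the law of $\omega$ conditioned on $G$.

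*Information.* The KL divergence of $f_t$ from $g$ is at most $C\|\theta_t\|_2^2$, and the prior mean of $\|\theta_t\|_2^2$ is at most $2\varepsilon^2$. At most $CT/\Delta$ observations depend on $\omega$. Since $\lambda^{-2s}/\Delta=\lambda^{(d-1)\nu}\le\mu^{d-1}$, the mutual information satisfies
$$\mathcal I\le CT\varepsilon^2/\Delta\le CN/\log^2(1/\Delta).$$

*Separation.* For independent uniform sign vectors $\omega,\omega'$, let $F=\|\theta_0^\omega-\theta_0^{\omega'}\|_1$. This is a convex function of the signs. By orthogonality, its Lipschitz constant is at most $C\varepsilon/\sqrt N$.

Apply Khintchine's inequality pointwise, use $(\sum\cos^2)^{1/2}\ge N^{-1/2}\sum\cos^2$, and integrate. This gives $\mathbb EF\ge c\varepsilon$. Convex concentration then gives $\mathbb P(F\le c\varepsilon)\le Ce^{-cN}$, after decreasing $c$.

If both sign vectors lie in $G$, then $|\theta_0^\omega-\theta_0^{\omega'}|\le1/2$. Integration in $z$ shows that $\|f_0^\omega-f_0^{\omega'}\|_1\ge cF$. Two independent draws from the prior thus fall in a given $L_1$ ball of radius $c'\varepsilon$ with probability at most $Ce^{-cN}$. Every such ball therefore has prior mass at most $Ce^{-cN/2}$. Since $N\to\infty$ and $\mathcal I=o(N)$ as $\Delta\to0$, Fano's inequality gives risk at least $c\varepsilon$. □

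### 6.3. Comparison with Estimators Based on Forgetting

Call an estimator *order-blind* if it depends on $X_{-W},\dots,X_{-1}$ only through their unordered collection. This includes every LR-based KDE whose regions and bandwidths are computed from the unordered window.

Call an estimator *linear* if it has the form $\sum_tK_t(\cdot,X_t)$ with nonrandom kernels $K_t$. This includes exponential fading and prescribed bandwidths that vary with location and age.

THEOREM 6.3 (LIMITS OF FORGETTING). *For every $W\ge1$, the following bounds hold already over streams in which all maps are translations.*

*(i) Every order-blind estimator has worst-case risk at least $c\Delta^{s/(3s+d)}$.*

*(ii) Every linear estimator has worst-case risk at least $c\Delta^{s/(2s+d+1)}$.*

PROOF. For (i), put $\delta=\min(\Delta,1/(4W))$ and
$$f_t^\pm(x)=1+c\sin2\pi\big(x_1\pm(t+(W+1)/2)\delta\big).$$
Since $f_t^-=f_{-W-1-t}^+$ within the window, the unordered data have the same law under both streams. However, $\|f_0^+-f_0^-\|_1\ge c\min(1,W\Delta)$. The risk is at least half this distance. By the constant streams of Theorem 6.1, it is also at least $cW^{-s/(2s+d)}$. The larger of these bounds is at least $c\Delta^{s/(3s+d)}$.

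For (ii), let $r<\infty$ be the worst-case risk. Put
$$\mu=\lceil\Delta^{-1/(2s+d+1)}\rceil,\quad A=c\mu^{-s},\quad m=\lceil1/(\mu\Delta)\rceil,\quad\delta_t=\frac{(1+t/m)_+}{2\mu}.$$
Both $1+A\phi_\omega(\cdot-\delta_te_1)$ and $1-A\phi_\omega$ are streams of translations. Let $\tilde f_t^\omega$ be their average. We first bound the risk when $X_t\sim\tilde f_t^\omega$. By linearity, the bias has norm at most $r$.

By symmetrization, the mean norm of the centered estimate is at most $\mathbb E\|\sum_t\sigma_tZ_t\|_1$. Here the $\sigma_t$ are independent signs, and $Z_t=K_t(\cdot,X_t)-K_t(\cdot,X_t')$ for an independent copy $X_t'$. Since $\tilde f_t^\omega\le2$, the uniform law on pairs is a mixture that contains the law of $(X_t,X_t')$ with weight $1/4$.

Apply Jensen's inequality first to the signs of the terms drawn from the other component, and then to the mixture indicators. This shows that the symmetrized norm is at most four times its value under the uniform stream. That value is at most $2r$. The risk under $\tilde f^\omega$ is therefore at most $9r$.

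The density $\tilde f_t^\omega$ is uniform for $t\le-m$, and on each cell it depends on one sign. Flipping a sign costs at most $CmA^2\mu^{-d}\le1/2$ in KL divergence, and changes $\tilde f_0^\omega$ by at least $cA\mu^{-d}$. Assouad's lemma gives $9r\ge cA$. □

### 6.4. Discussion

Theorems 5.1, 5.2, 6.1 and 6.2 together give the main result.

THEOREM 6.4 (MINIMAX RATES UNDER TRANSPORT DRIFT). *Let $s\ge2$, $L\ge2$ and $W\ge1$, and let $\Delta$ be sufficiently small.*

*(a) If $\gamma>\gamma_0$, then $R(W,\Delta)\asymp W^{-s/(2s+d)}+\Delta^{1/3}$.*

*(b) If $0<\gamma\le s$ and $\gamma<d$, then $R(W,\Delta)\asymp W^{-s/(2s+d)}+\Delta^{s/(3s+d-\gamma)}$.*

*(c) If $s<d$ and $s<\gamma\le\gamma_0$, then for every $q>\max(q_0,q_+)$,*
$$c\Big(W^{-\frac s{2s+d}}+\frac{\Delta^{1/(2+\max(q_0,q_-))}}{\log(1/\Delta)}\Big)\le R(W,\Delta)\le C\Big(W^{-\frac s{2s+d}}+\Delta^{1/(2+q)}\Big).$$

By Equation (8), $q_0>1$ exactly when $\gamma<d$. Likewise, $q_->1$ exactly when $\gamma<(d-2)(d+s-1)/(2s)$. If the latter inequality holds with $\gamma\ge d$, then $s<d$, so Theorem 6.2 applies. In either case, Equation (2) fails for long windows. This proves the third contribution of Section 1.

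In part (c), the two exponents agree when $\gamma\le d/2$, because then $q_+\le q_0$. In general, $q_+/q_-=1+O(1/d)$.

For twice differentiable densities ($s=2$), order-blind estimators cannot beat $\Delta^{2/(d+6)}$, and linear estimators cannot beat $\Delta^{2/(d+5)}$. When $\gamma>\gamma_0$, the rate $\Delta^{1/3}$ is attainable in every dimension, and it requires a window of order at least $\Delta^{-(d+4)/6}$.

## 7. CONCLUSION

Boedihardjo et al. [2014] proposed that the movement of modes should not degrade the estimation of their shapes. For densities that remain in a Hölder ball of order $s\ge2$ on the torus, and for maps with $\gamma>\gamma_0$, this article proves a precise form of that idea. The shape is learned as accurately as if nothing moved, and the motion costs only the additional term $\Delta^{1/3}$. No choice of local bandwidths on an unordered window reaches this rate.

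Three questions remain. The exact exponent is not determined when $\max(s,d/2)<\gamma<d(d+s)/(2s)$. The estimators require the values of $s$, $L$, $\gamma$ and $\Delta$. They also store the window and search exponentially large lists, so it is open whether an efficient stream algorithm attains the cube-root law.
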